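# Sharp Last-Iterate Complexity and Loss of BV Stability of Primal-Dual Schemes for Total Variation Minimization with Finite Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual prediction-correction scheme of Tian and Yuan for total variation minimization on quasi-uniform triangulations of the unit square. The scheme is started from the datum with zero dual variable, and its parameters are constant and satisfy their step size condition. With a time step of order $h$, the averaged iterate reaches a fixed accuracy in energy after $O(h^{-1})$ steps. We prove that the last iterate does not. For fixed parameters and data bounded in $BV\cap L^\infty$, its worst-case energy is bounded initially but has exact order $h^{-1/4}$ at every fixed positive time. The worst-case error settles below a fixed tolerance at time $(1+o(1))\log(1/h)/(2\alpha)$, where $\alpha$ is the fidelity weight. For a small fixed tolerance, the best admissible tuning needs $\Theta(h^{-1}\sqrt{\log(1/h)})$ iterations. For every admissible tuning, the iteration count $N$ and any bound $S\ge1$ on the total variation of the iterates satisfy $S^4N\ge ch^{-2}$. The iteration counts and this trade-off also hold for the Chambolle–Pock scheme used by Bartels.

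**Key words.** Total variation minimization, primal-dual method, finite element method, lower bound, iteration complexity, BV stability.

## 1. Introduction

Let $\Omega=(0,1)^2$, $g\in L^2(\Omega)$ and $\alpha>0$. The model of Rudin, Osher and Fatemi [18] minimizes

$$E(u)=\mathrm{TV}(u)+\frac\alpha2\|u-g\|^2, \tag{1.1}$$

where TV is the isotropic total variation and $\|\cdot\|$ is the $L^2$ norm. Bartels [2] discretized (1.1) by continuous piecewise affine elements of size $h$ and applied the primal-dual method of Chambolle and Pock [6]. The result is a time stepping scheme, with step $\tau$, for the flow

$$\partial_tu-\operatorname{div}p+\alpha(u-g)=0,\qquad \nabla u-\sigma\partial_tp\in\partial I_B(p). \tag{1.2}$$

Here $\sigma>0$ and $I_B$ is the indicator function of the pointwise Euclidean constraint $|p|\le1$. The flow itself is studied in [9].

Tian and Yuan [20] introduced a combination factor $\theta\in[-1,1]$ into this scheme. For $\theta\ne1$ their convergence condition requires $\tau=O(h^2)$. Following [13], they added a correction step that relaxes the requirement to $\tau=O(h)$, and they proved ergodic and nonergodic $O(1/N)$ estimates for the corrected scheme. Larger step size regions for the uncorrected scheme with $\theta>0$ have since been obtained in [1, 21].

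The two estimates of [20] behave differently under mesh refinement. For a fixed accuracy in energy, the ergodic argument gives $O(h^{-1})$ iterations, whereas the nonergodic one gives only $O(h^{-2})$; see Remark 3.1. We determine how much of the gain from $h^2$ to $h$ reaches the last iterate, and what it costs.

Lower bounds for the last iterate of splitting and extragradient methods are known [7, 10], and [10] separates the last iterate from the average. Those examples are abstract problems and do not give the dependence on $h$ for (1.1). That dependence is discussed in [14], where a change of metric yields grid-independent ergodic upper bounds. The connection between primal-dual methods and damped wave equations is also known; see [5] and the references there. Our examples use the classical failure of $L^1$ and BV estimates for waves in more than one dimension [15, 16, 17]. Related growth results for linear difference schemes are in [3]. We realize this mechanism within the constrained iteration on unstructured meshes, and prove matching upper bounds for the nonlinear scheme.

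All our lower bounds concern quasi-uniform meshes, constant parameters with $\tau^2\|\nabla\|^2<\sigma$, and the initial guess used in the experiments of [20], namely the projected datum with $p=0$. Write $\Lambda=\log(1/h)$, and let $\gamma\in(0,1]$ be the relaxation factor. For small $h$ we prove the following.

1) Fix the parameters, with $\tau\asymp h$. For data bounded in $BV\cap L^\infty$, the worst-case energy at a fixed positive time has exact order $h^{-1/4}$, and a fixed accuracy takes $(1+o(1))\Lambda/(2\alpha\gamma\tau)$ iterations. For data bounded only in $L^\infty$, the order is $h^{-1/2}$ and the count doubles (Theorem 6.1).

2) A single continuous BV datum, independent of $h$, produces the growth $h^{-1/4}$ up to logarithms and requires at least $c\Lambda/h$ iterations (Theorem 6.2).

3) If all parameters are tuned to the mesh, the optimal worst-case count for a small fixed accuracy has exact order $\sqrt\Lambda/h$ (Theorem 6.3).

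4) For every tuning, this count $N$ and any bound $S\ge1$ on the total variation of the iterates satisfy $S^4N\ge ch^{-2}$ (Theorem 6.4). Hence uniform BV stability forces at least $ch^{-2}$ iterations.

Section 2 collects the cited tools, and Section 3 states the scheme. Sections 4 and 5 contain the upper and lower estimates. Section 6 combines them and treats the scheme of [2, 6]. Section 7 concludes.

## 2. Preliminary

Let $\{\mathcal T_h\}$ be a shape-regular, quasi-uniform family of conforming triangulations of $\Omega$. Let $X$ be the space of continuous piecewise affine functions and $Y$ the space of piecewise constant vector fields, both with the $L^2$ product $(\cdot,\cdot)$. We write $\|\nabla\|$ for the norm of $\nabla:X\to Y$. The $L^2$ projection onto $X$ is $\Pi$, and the mean-preserving Ritz projection is $R$.

Unless stated otherwise, positive constants $c,C$ and the meaning of "small $h$" depend only on $\alpha$ and the mesh family.

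A *mode* is a function $\varphi=\cos(i\pi x_1)\cos(j\pi x_2)$ with integers $i,j\ge0$ and *frequency* $\omega=\pi\sqrt{i^2+j^2}>0$. It is a Neumann eigenfunction of $-\Delta$ with eigenvalue $\omega^2$.

**Lemma 2.1** ([4, 8, 19]).

(i) *We have $c/h\le\|\nabla\|\le C/h$. Moreover, $\|\nabla\Pi v\|\le C\|\nabla v\|$ on $H^1(\Omega)$ and $\mathrm{TV}(\Pi v)\le C\,\mathrm{TV}(v)$ on $BV(\Omega)$.*

(ii) *If $v$ is a finite linear combination of modes, then $\|v-Rv\|+\|\Pi v-Rv\|\le Ch^2\|\Delta v\|$.*

(iii) *If $\varphi$ is a mode with $h\omega\le1$, then $\|\nabla R\varphi\|_{L^\infty}\le C\omega$.*

*Proof.* Parts (i) and (ii) are standard; the BV bound uses the $L^1$ stability of $\Pi$ from [8]. For (iii), reflect the mesh, $\varphi$ and $R\varphi$ evenly to $\Omega'=(-1,2)^2$. Galerkin orthogonality holds on each of the nine squares, hence on $\Omega'$. The interior estimate of [19] gives

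$$\|\nabla(\varphi-R\varphi)\|_{L^\infty(\Omega)}\le C\Big(\inf_{v_h}\|\varphi-v_h\|_{W^{1,\infty}(\Omega')}+\|\varphi-R\varphi\|_{L^2(\Omega')}\Big)\le Ch\omega^2,$$

where $v_h$ ranges over the finite element functions on $\Omega'$. ∎

**Lemma 2.2** ([2]). *A function $u_h\in X$ minimizes $E$ over $X$ if and only if there is $p_h\in Y$ with $|p_h|\le1$ such that*

$$(p_h,\nabla v)+\alpha(u_h-g,v)=0,\qquad(\nabla u_h,p-p_h)\le0$$

*for all $v\in X$ and all $p\in Y$ with $|p|\le1$.*

All data below satisfy $\|g\|\le1$. Taking $v=u_h$ and $p=0$, and also comparing with $E(0)$, we get

$$\|u_h\|^2+\|u_h-g\|^2\le1,\qquad E(v)-E(u_h)\ge \mathrm{TV}(v)-\alpha/2\quad(v\in X). \tag{2.1}$$

We also need van der Corput's second derivative test.

**Lemma 2.3** ([11, Theorem 2.2]). *Let $\psi$ be a real $C^2$ function on an interval $I$ with $|I|\ge1$, and suppose $0<s\le|\psi''|\le3s$. Then $|\sum_{j\in I\cap\mathbb Z}e^{\mathrm i\psi(j)}|\le C(|I|s^{1/2}+s^{-1/2})$ with an absolute constant $C$.*

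## 3. The Prediction-Correction Scheme

We call $\tau,\sigma>0$, $\theta\in[-1,1]$ and $\gamma\in(0,1]$ *admissible* if they satisfy condition (5.5) of [20]:

$$\kappa:=\tau^2\|\nabla\|^2/\sigma<1. \tag{3.1}$$

In particular, $\tau/\sqrt\sigma\le Ch$. Put

$$y=\sqrt\sigma\,p,\quad z=(u,y),\quad K=\frac{\tau}{\sqrt\sigma}\nabla,\quad a=\alpha\tau,\quad f=\Pi g,\quad L(u,y)=(K^*y,\theta Ku).$$

Then $\|L\|\le\|K\|=\sqrt\kappa$. Let $P$ be the projection onto $\mathcal C=\{y\in Y:|y|\le\sqrt\sigma\}$. In these variables, Algorithm 2 of [20] reads as follows.

**Algorithm 1: The prediction-correction scheme.**

*Input:* admissible parameters and $z^0=(f,0)$. For $n=0,1,2,\dots$, perform the following two steps.

*Prediction step.* Compute $\bar z^n=(\bar u^n,\bar y^n)$ from

$$(1+a)\bar u^n=u^n+af-K^*y^n,\qquad \bar y^n=P\big(y^n+K((1+\theta)\bar u^n-\theta u^n)\big). \tag{3.2}$$

*Correction step.* Set

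$$d^n=z^n-\bar z^n,\qquad r^n=(I-L)d^n,\qquad z^{n+1}=z^n-\gamma r^n. \tag{3.3}$$

We write $z^{n+1}=Tz^n$ and call $t_n=\gamma\tau n$ the *time*. By (3.2), the components of $r^n$ satisfy

$$r_u^n=a(\bar u^n-f)+K^*\bar y^n,\qquad r_y^n=w^n-K\bar u^n,\qquad (w^n,y'-\bar y^n)\le0\quad\forall y'\in\mathcal C, \tag{3.4}$$

where $w^n$ is the argument of $P$ minus its projection. The point $z^*=(u_h,y^*)$ with $y^*=\sqrt\sigma p_h$ is its own predictor, with $r=0$ and $w=Ku_h$.

We use two classes of data, each with an exponent $\nu$:

$$\mathcal G_\infty=\{g:\|g\|_{L^\infty}\le1\},\quad\nu=\tfrac12;\qquad\quad \mathcal G_{BV}=\{g\in\mathcal G_\infty:\mathrm{TV}(g)\le1\},\quad\nu=\tfrac14.$$

For either class $\mathcal G$, define

$$e_n(\mathcal G)=\sup_{g\in\mathcal G}\big(E(u^n)-E(u_h)\big),\qquad N_\varepsilon(\mathcal G)=\inf\{N:e_n(\mathcal G)\le\varepsilon\text{ for all }n\ge N\}.$$

Lemma 2.1 gives $e_0(\mathcal G_{BV})\le C$.

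The parameters are called *fixed* if $\sigma,\theta,\gamma$ and $\kappa\in(0,1)$ are independent of $h$, so that $\tau\asymp h$. In statements about fixed parameters, constants may also depend on these four numbers and on the given $t_0$ and $\varepsilon$.

The next lemma is the contraction argument of [13, 20], applied to two arbitrary points. Its proof works for any Hilbert spaces, any $K$ with $\|K\|<1$, and any nonempty closed convex $\mathcal C$.

**Lemma 3.1.** *Perform one step from each of two points, possibly with different data. Let $\delta$ denote the difference of corresponding quantities, and let $z^+$ denote the new iterate. Then*

$$\|\delta z^+\|^2\le\|\delta z\|^2-\gamma(1-\kappa)\|\delta d\|^2-2\gamma(\delta r,\delta\bar z), \tag{3.5}$$

$$(\delta r,\delta\bar z)=a\|\delta\bar u\|^2-a(\delta f,\delta\bar u)+(\delta w,\delta\bar y),\qquad(\delta w,\delta\bar y)\ge0. \tag{3.6}$$

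*Moreover, $\|\delta\bar u\|\le\sqrt2\|\delta z\|+\|\delta f\|$. If $\delta f=0$, then $\|\delta\bar z\|\le5\|\delta z\|$.*

*Proof.* Expand $\|\delta z-\gamma\delta r\|^2$ using $\delta z=\delta\bar z+\delta d$. Then (3.5) follows from $\gamma^2\le\gamma$ and

$$2(\delta r,\delta d)-\|\delta r\|^2=\|\delta d\|^2-\|L\delta d\|^2.$$

Formula (3.6) follows from (3.4), and the last two bounds follow from (3.2). ∎

Thus $T$ is nonexpansive and $\|r^n\|$ is nonincreasing. With $D=\sqrt{1+\sigma}$, (2.1) and Lemma 3.1 give

$$\|z^n-z^*\|\le D,\qquad \|r^n\|\le12D,\qquad\sum_{n\ge0}\Big(\gamma(1-\kappa)\|d^n\|^2+2\gamma(r^n,\bar z^n-z^*)\Big)\le D^2, \tag{3.7}$$

where all terms of the sum are nonnegative. For runs with two different data, (3.6) is at least $-a\|\delta f\|^2/4$. Hence

$$\|\delta u^n\|+\|\delta\bar u^n\|\le C(1+t_n)^{1/2}\|\delta g\|. \tag{3.8}$$

The residual controls the energy error as follows.

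**Lemma 3.2.** *If $a\le1$ and $v\in\{u^n,\bar u^n\}$, then*

$$E(v)-E(u_h)\le\frac{7D}{1-\sqrt\kappa}\,\frac{\|r^n\|}{\tau}.$$

*Proof.* On $X$ we have $\tau E(v)=\max_{y'\in\mathcal C}(Kv,y')+\frac a2\|v-g\|^2$. Bound $\tau E(u_h)$ from below by choosing $\bar y^n$ in this maximum. Convexity and (3.4) then give, for every $y'\in\mathcal C$,

$$(K\bar u^n,y')+\frac a2\|\bar u^n-g\|^2-\tau E(u_h)\le(r_u^n,\bar u^n-u_h)+(r_y^n,\bar y^n-y'). \tag{3.9}$$

The right side is at most $4D\|r^n\|$, which proves the claim for $\bar u^n$. For $u^n$, use

$$\tau E(u^n)-\tau E(\bar u^n)\le(\sqrt\sigma+a\|u^n-g\|)\|d^n\|\le3D\|d^n\|$$

together with $\|d^n\|\le\|r^n\|/(1-\sqrt\kappa)$. ∎

**Remark 3.1.** The expansion in Lemma 3.1 also gives $2\gamma(r^n,\bar z^n-z)\le\|z^n-z\|^2-\|z^{n+1}-z\|^2$ for every $z$. Summing (3.9) yields the usual ergodic bound, as in [6, 20]:

$$E\Big(\frac1N\sum_{n<N}\bar u^n\Big)-E(u_h)\le\frac{1+\sigma}{2t_N}.$$

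For fixed parameters the average therefore needs $O(h^{-1})$ iterations. The nonergodic estimate [20, Theorem 5.6] is $\|r^n\|^2\le C/(n+1)$, which also follows from (3.7). With Lemma 3.2 it gives only $N_\varepsilon=O(h^{-2})$.

## 4. Upper Bounds

### 4.1. The Residual at a Positive Time

We first improve the nonergodic estimate for BV data. As in [14], the tool is comparison with a mollified function.

**Lemma 4.1.** *Fix the parameters and $t_0>0$. For either class $\mathcal G$ and small $h$, we have $\|r^n\|\le C\tau h^{-\nu}$ whenever $g\in\mathcal G$ and $t_n\ge t_0$.*

*Proof.* Since $n\ge c/h$, the case $\mathcal G_\infty$ follows from Remark 3.1.

For $g\in\mathcal G_{BV}$, mollify its even periodic extension at scale $s=h^{1/2}$ to obtain $g_s$. Then

$$\|g-g_s\|^2\le2\|g-g_s\|_{L^1}\le Cs,\qquad\|\nabla g_s\|^2\le\|\nabla g_s\|_{L^\infty}\|\nabla g_s\|_{L^1}\le C/s.$$

Run the scheme with the same datum $g$ from $(\Pi g_s,0)$, and mark this run by tildes. By (3.2), $\|\tilde d_u^0\|\le2a$ and $\|\tilde d_y^0\|\le\|K\Pi g_s\|+4a$. Hence $\|\tilde r^i\|\le\|\tilde r^0\|\le C\tau s^{-1/2}$ for all $i$.

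By (3.5), $\sum_i\|r^i-\tilde r^i\|^2\le Cs$. So for some $i\le n$,

$$\|r^n\|\le\|r^i\|\le C\tau s^{-1/2}+C(s/n)^{1/2}\le C\tau h^{-1/4}.\qquad∎$$

### 4.2. Damping of the Residual

Strong convexity damps only the component $r_u$. To pass the damping to $r_y$ we add a cross term, a classical device for damped wave equations [12]. The term contributed by the constraint has a favorable sign.

**Lemma 4.2.** *Suppose $a\le(1-\kappa)/50$, and put*

$$\rho=\gamma a\Big(1-\frac{25a}{1-\kappa}\Big),\qquad V_n=(\bar u^n,r_u^n)-\frac a2\|\bar u^n\|^2,\qquad\Phi_n=\|r^n\|^2-aV_n-\frac{a^2}2\|u_h\|^2.$$

*With $G_n=(r^n,\bar z^n-z^*)$, we have*

$$\Phi_{n+1}\le\Phi_n-\rho\|r^n\|^2,\qquad0\le\Phi_n\le\big(\|r^n\|+\sqrt{aG_n}\big)^2. \tag{4.1}$$

*Proof.* Let $\delta$ denote the value at step $n+1$ minus the value at step $n$. Then $\delta\bar z=-\gamma r^n-\delta d$ and $\|\delta r\|\le2\|\delta d\|$. In particular,

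$$\|\delta\bar u\|^2\ge\gamma^2\|r_u^n\|^2-2\gamma\|r^n\|\|\delta d\|.$$

Dividing (3.5) by $\gamma^2$ and using (3.6), we obtain

$$\|r^{n+1}\|^2\le\|r^n\|^2-2\gamma a\|r_u^n\|^2+4a\|r^n\|\|\delta d\|-\frac{1-\kappa}\gamma\|\delta d\|^2. \tag{4.2}$$

Since $\delta r_u=a\delta\bar u+K^*\delta\bar y$,

$$V_{n+1}-V_n=(K\bar u^{n+1},\delta\bar y)+(\delta\bar u,r_u^n)+\frac a2\|\delta\bar u\|^2.$$

By (3.4), $K\bar u^{n+1}=w^{n+1}-r_y^{n+1}$ and $(w^{n+1},\delta\bar y)\ge0$. Therefore

$$\begin{aligned}V_{n+1}-V_n&\ge(r_y^n+\delta r_y,\gamma r_y^n+\delta d_y)-(\gamma r_u^n+\delta d_u,r_u^n)\\&\ge\gamma\|r_y^n\|^2-\gamma\|r_u^n\|^2-3\|r^n\|\|\delta d\|-2\|\delta d\|^2.\end{aligned} \tag{4.3}$$

Combining (4.2), (4.3) and Young's inequality gives

$$\Phi_{n+1}-\Phi_n\le-\gamma a\|r^n\|^2+7a\|r^n\|\|\delta d\|-\frac{1-\kappa}{2\gamma}\|\delta d\|^2\le-\rho\|r^n\|^2.$$

For the second claim, put $e=\bar u^n-u_h$ and $J=(Ku_h,y^*-\bar y^n)\ge0$. Since $r_u^n=ae+K^*(\bar y^n-y^*)$,

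$$\Phi_n=\|r^n\|^2-a(e,r_u^n)+\frac{a^2}2\|e\|^2+aJ\ge0.$$

Finally, (3.4) and (3.6) give $G_n\ge a\|e\|^2+J$. Thus $\Phi_n\le\|r^n\|^2+\|r^n\|\sqrt{aG_n}+aG_n$. ∎

The lemma yields exponential decay of the residual down to a level that does not depend on the mesh.

**Theorem 4.3** (Decay of the residual). *Suppose $a\le(1-\kappa)/50$. For integers $n_0,j\ge0$, $l\ge1$ and $n\ge n_0+j+2l$,*

$$\frac{\|r^n\|}\tau\le Ct_l^{-1/2}e^{-\rho j/2}\Big(\frac{\|r^{n_0}\|}\tau+D\Big)+\frac{2D}{t_l}. \tag{4.4}$$

*Proof.* Put $s_i=\sqrt{\Phi_i}$. By (4.1), this sequence is nonincreasing and $\|r^i\|^2\ge s_i^2-2s_i\sqrt{aG_i}$. Hence

$$s_{i+1}^2\le(1-\rho)s_i^2+2\rho s_i\sqrt{aG_i}\le\big((1-\rho/2)s_i+\rho\sqrt{aG_i}\big)^2.$$

For $i\ge n_0$ it follows that

$$s_i\le e^{-\rho(i-n_0)/2}s_{n_0}+b_i,\qquad b_i=\rho\sum_{n_0\le i'<i}(1-\rho/2)^{i-1-i'}\sqrt{aG_{i'}}.$$

Young's convolution inequality and (3.7) give $\sum b_i^2\le4a\sum G_i\le2aD^2/\gamma$. Choosing the smallest $b_i$ with $n_0+j\le i\le n_0+j+l$, we find

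$$s_{n_0+j+l}\le e^{-\rho j/2}s_{n_0}+D\sqrt{2a/(\gamma l)}.$$

Summing (4.1) over the next $l$ steps gives $\rho l\|r^n\|^2\le s_{n_0+j+l}^2$. Also $G_{n_0}\le5D\|r^{n_0}\|$, so $s_{n_0}\le2\|r^{n_0}\|+2aD$. Since $\rho l\ge\alpha t_l/2$, these bounds prove (4.4). ∎

## 5. Lower Bounds

The constants in this section are uniform over all admissible parameters. We write $\ell_n=t_n/\sqrt\sigma$, the distance travelled by a wave of (1.2) in time $t_n$.

### 5.1. Comparison with Damped Waves

For $\omega>0$ put $k=\tau\omega/\sqrt\sigma$. Then

$$k\le Ch\omega,\qquad a/k=\alpha\sqrt\sigma/\omega,\qquad\gamma nk=\omega\ell_n. \tag{5.1}$$

Consider the scalar version of (3.2)–(3.3), with $X=Y=\mathcal C=\mathbb R$, $K=k$, $f=1$ and initial point $(1,0)$. Denote its iterates by $(\xi_n,\eta_n)$ and its predictors by $(\bar\xi_n,\bar\eta_n)$.

**Lemma 5.1.** *If $a\le k\le1/2$, these four sequences are bounded in absolute value by $9$. If also $\omega\ell_nk\le1$, then for $\xi\in\{\xi_n,\bar\xi_n\}$,*

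$$\big|e^{\alpha t_n/2}\xi-\cos(\omega\ell_n)\big|\le C\big((1+t_n)a/k+(1+\omega\ell_n)k\big). \tag{5.2}$$

*Proof.* Subtract the fixed point $(0,a/k)$ from the iterates and predictors to obtain $\zeta_n$ and $\bar\zeta_n$. Lemma 3.1 gives $|\zeta_n|\le\sqrt2$ and $|\bar\zeta_n|\le5|\zeta_n|$, which proves the first claim.

By (3.4), the residual is $A\bar\zeta_n$, where

$$A=\begin{pmatrix}a&k\\-k&0\end{pmatrix}.$$

Since $\|(I-L)^{-1}\|\le2$, we have $|\zeta_n-\bar\zeta_n|\le Ck|\zeta_n|$. Consequently,

$$\zeta_{n+1}=e^{-\gamma A}\zeta_n+O(\gamma k^2|\zeta_n|).$$

The matrix $A_0=A-\frac a2I$ satisfies $A_0^2=-\beta^2I$ with $\beta=\sqrt{k^2-a^2/4}$. Hence

$$e^{-sA_0}=\cos(\beta s)I-\beta^{-1}\sin(\beta s)A_0$$

is bounded by an absolute constant. Since $\gamma nk^2\le1$, variation of constants and the discrete Gronwall inequality give

$$e^{\gamma an/2}\zeta_n=e^{-\gamma nA_0}\zeta_0+O(\gamma nk^2).$$

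The first component of the main term is $\cos(\beta\gamma n)+\frac a{2\beta}\sin(\beta\gamma n)$. As $0\le k-\beta\le a^2/k$, this proves (5.2) for $\xi_n$. Passing to $\bar\xi_n$ adds $O(k)$. ∎

Nonexpansiveness now lets us compare the nonlinear scheme with a sum of scalar solutions.

**Lemma 5.2.** *There is $c_0\in(0,1/6]$ with the following property. Let $g=\sum_jg_j\varphi_j$ be a finite combination of distinct modes such that*

$$\alpha\sqrt\sigma\le\omega_j\le c_0/h,\qquad\sum_j|g_j|\le c_0\sqrt\sigma.$$

*Let $\xi_{j,n}$ be the scalar iterate for the frequency $\omega_j$. Then*

$$\Big\|u^n-\sum_jg_j\xi_{j,n}\varphi_j\Big\|\le Ch^2\Big(\sum_jg_j^2\omega_j^4(1+\omega_j\ell_n)^2\Big)^{1/2}. \tag{5.3}$$

*The same bound holds with $\bar u^n$ and $\bar\xi_{j,n}$.*

*Proof.* For small $c_0$ we have $a\le k_j\le1/2$. Put $\psi_j=\nabla R\varphi_j/\omega_j$. The definition of $R$ and the eigenvalue equation give

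$$KR\varphi_j=k_j\psi_j,\qquad K^*\psi_j=k_j\Pi\varphi_j. \tag{5.4}$$

Define

$$Z^n=\Big(\sum_jg_j\xi_{j,n}R\varphi_j,\ \sum_jg_j\eta_{j,n}\psi_j\Big),$$

and define $\bar Z^n$ in the same way from the scalar predictors. By Lemmas 2.1(iii) and 5.1, the second component of $\bar Z^n$ lies in $\mathcal C$ if $c_0$ is small.

Let $\epsilon_h=h^2(\sum_jg_j^2k_j^2\omega_j^4)^{1/2}$, and apply the prediction step to $Z^n$. By (5.4), the first component of the result differs from that of $\bar Z^n$ by

$$\frac1{1+a}(\Pi-R)\sum_jg_j(a-k_j\eta_{j,n})\varphi_j.$$

Its norm is at most $C\epsilon_h$, by Lemma 2.1(ii) and the orthogonality of the modes. The argument of $P$ is then within $C\epsilon_h$ of the second component of $\bar Z^n$, which $P$ fixes. So the whole predictor is within $C\epsilon_h$ of $\bar Z^n$.

Again by (5.4), $Z^{n+1}$ differs from $Z^n-\gamma(I-L)(Z^n-\bar Z^n)$ only in the first component, by

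$$\gamma(R-\Pi)\sum_jg_jk_j(\eta_{j,n}-\bar\eta_{j,n})\varphi_j.$$

Thus $\|TZ^n-Z^{n+1}\|\le C\gamma\epsilon_h$. Since $T$ is nonexpansive,

$$\|z^n-Z^n\|\le\|(\Pi-R)g\|+C\gamma n\epsilon_h,\qquad\|\bar z^n-\bar Z^n\|\le5\|z^n-Z^n\|+C\epsilon_h.$$

Now use $\gamma nk_j=\omega_j\ell_n$, and replace $R\varphi_j$ by $\varphi_j$ with Lemma 2.1(ii). ∎

### 5.2. Data Whose Total Variation Is Amplified

The following data oscillate along thin strips. The iteration spreads the oscillation over the square, which increases the total variation.

**Example 5.1.** For integers $q,m\ge1$, let

$$F_m(s)=\frac1m\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)\cos(j\pi s),\qquad g_{q,m}(x)=\frac1q\cos(\pi qmx_1)F_m(qx_2).$$

The function $F_m$ is a normalized Fejér kernel, so $0\le F_m\le1$ and $\int_0^1F_m=1/m$. Bernstein's inequality in $L^1$ gives $\int_0^1|F_m'|\le\pi$. Hence $\mathrm{TV}(g_{q,m})\le2+\pi$, and $bg_{q,m}\in\mathcal G_{BV}$ for $0<b\le1/6$.

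We have $g_{q,m}=\sum_{0\le j<m}g_j\varphi_j$ with $\varphi_j=\cos(\pi qmx_1)\cos(\pi qjx_2)$ and

$$\omega_j=\pi q\sqrt{m^2+j^2},\quad g_j\|\varphi_j\|^2=\frac{1-j/m}{2qm},\quad\sum_j|g_j|=\frac1q,\quad\sum_jg_j^2\le\frac4{q^2m}. \tag{5.5}$$

**Lemma 5.3.** *There is $c_1>0$ with the following property. For $n\ge1$ put $\omega=\pi qm$, $\lambda=q\ell_n$ and $\mu=\lambda+1/\lambda$. Suppose $0<b\le c_0q\sqrt\sigma$ and*

$$\frac\mu m+\frac{(1+t_n)\sqrt\sigma}\omega+h\omega^2\ell_n\le c_1. \tag{5.6}$$

*Then for the datum $bg_{q,m}$ and $v\in\{u^n,\bar u^n\}$,*

$$\mathrm{TV}(v)\ge cb\sqrt{m/\mu}\,\big(e^{-\alpha t_n/2}-Ch\omega\big). \tag{5.7}$$

*If $q=1$, then for one of the data $b\cos(\omega x_1)$ and $b\cos(2\omega x_1)$,*

$$\mathrm{TV}(v)\ge cb\,\omega\big(e^{-\alpha t_n/2}-Ch\omega\big). \tag{5.8}$$

*Proof.* We treat $u^n$; the proof for $\bar u^n$ is identical. For small $c_1$ we have $\omega\ell_n=\pi m\lambda\ge1$, and hence $h\omega\le c_1$. Decreasing $c_1$ and using (5.1), we may assume that Lemmas 5.1 and 5.2 apply to all frequencies in $[\omega,2\omega]$, and that the right side of (5.2) is at most $1/32$.

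Define

$$W(s)=\sum_{0\le j<m}\cos(\omega_j\ell_n)\cos(j\pi s),\qquad\chi(x)=\cos(\omega x_1)W(qx_2).$$

Then $\|\chi\|\le\sqrt m$. As a function of $j\in[0,m]$, the phase $\omega_j\ell_n=\pi\lambda\sqrt{m^2+j^2}$ has second derivative between $\pi\lambda/(3m)$ and $\pi\lambda/m$. Adding the linear term $\pm j\pi s$ does not change this derivative. Lemma 2.3 therefore gives

$$\|W\|_{L^\infty}\le C\sqrt{m\mu},\qquad\sum_{0\le j\le m/2}\cos^2(\omega_j\ell_n)\ge\frac m4-C\sqrt{m\mu}\ge\frac m8,$$

where the last step holds for small $c_1$.

Since $\sin(\omega x_1)$ vanishes at $x_1=0$ and $x_1=1$, integration by parts in $x_1$ yields

$$\mathrm{TV}(v)\ge\frac{\omega|(v,\chi)|}{\|W\|_{L^\infty}}\ge cq\sqrt{m/\mu}\,|(v,\chi)|\qquad(v\in X). \tag{5.9}$$

For $U=\sum_jg_j\xi_{j,n}\varphi_j$, (5.2) and (5.5) give

$$(U,\chi)=\frac1{2qm}\sum_{0\le j<m}\Big(1-\frac jm\Big)\xi_{j,n}\cos(\omega_j\ell_n)\ge\frac{e^{-\alpha t_n/2}}{2qm}\Big(\frac m{16}-\frac m{32}\Big)=\frac{e^{-\alpha t_n/2}}{64q}. \tag{5.10}$$

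By (5.3), (5.5) and (5.6),

$$|(u^n-bU,\chi)|\le Cbh^2\omega^3\ell_n/q\le Cbh\omega/q.$$

Together with (5.9) and (5.10), this proves (5.7).

For (5.8), note that $\max\{|\cos s|,|\cos2s|\}\ge1/2$ for all $s$. Choose $\omega'\in\{\omega,2\omega\}$ with $|\cos(\omega'\ell_n)|\ge1/2$, and take the datum $b\cos(\omega'x_1)$. Integration by parts gives $\mathrm{TV}(v)\ge\omega'|(v,\cos(\omega'x_1))|$. Now (5.2) and (5.3) give the claim. ∎

### 5.3. A Smooth Datum

Very large and very small values of $\sigma$ are slow even for a single low mode. Put

$$\sigma_*=\max\{\sigma^{1/2},\sigma^{-1/2}\},\qquad b_0=\min\{1/2,1/\alpha\},\qquad\varepsilon_0=\alpha b_0^2/300.$$

**Lemma 5.4.** *For $g=b_0\cos(\pi x_1)\in\mathcal G_{BV}$ we have $u_h=0$. For small $h$, both $\|u^n\|$ and $\|\bar u^n\|$ are at least $b_0/4$ whenever $n+1\le c\min\{\sigma_*/h,h^{-2}\}$. Consequently, for $\varepsilon\le\varepsilon_0$,*

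$$N_\varepsilon(\mathcal G_{BV})\ge c\min\{\sigma_*/h,\ h^{-2}\}. \tag{5.11}$$

*Proof.* The elementwise mean of $\alpha\nabla g/\pi^2$ satisfies Lemma 2.2 with $u_h=0$. For small $h$ we have $\|f\|\ge b_0/2$. Also $\|Kf\|\le C\tau/\sqrt\sigma\le Ch$.

Put $s_n=(u^n-f,f)$ and $\bar s_n=(\bar u^n-f,f)$. Then $s_0=0$, and (3.2)–(3.4) give

$$(1+a)\bar s_n=s_n-(y^n,Kf),\qquad s_{n+1}=s_n-\gamma a\bar s_n-\gamma(\bar y^n,Kf).$$

If $\sigma\le1$, then $\|\bar u^n\|+\|y^n\|\le C$ by (3.7) and Lemma 3.1, and $\|\bar y^n\|\le\sqrt\sigma$. Hence

$$|s_n|\le Cn\tau\le Cnh/\sigma_*,\qquad|\bar s_n|\le|s_n|+Ch.$$

If $\sigma\ge1$, use $d^0=(0,-P(Kf))$, which gives $\|r^n\|\le2\|Kf\|$ and $\|z^n-z^0\|\le2n\|Kf\|$. By Lemma 3.1, $\|y^n\|+\|\bar y^n\|\le C(n+1)\|Kf\|$. Therefore

$$|s_{n+1}|\le\Big(1-\frac{\gamma a}{1+a}\Big)|s_n|+C\gamma(n+1)\frac{\tau^2}\sigma.$$

Summing the geometric series gives

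$$|s_n|+|\bar s_n|\le C(n+1)\frac{1+a}a\,\frac{\tau^2}\sigma\le C(n+1)(h^2+h/\sigma_*).$$

In both cases, $|s_n|$ and $|\bar s_n|$ are at most $\|f\|^2/2$ in the stated range. Thus both iterates have norm at least $\|f\|/2\ge b_0/4$. Finally, (5.11) follows from $E(v)-E(u_h)\ge\frac\alpha2\|v-u_h\|^2$ on $X$. ∎

## 6. Iteration Complexity and BV Stability

Recall that $\Lambda=\log(1/h)$. Since the preceding lemmas cover both sequences, Theorems 6.1–6.4 hold with the same proofs when $u^n$ is replaced by $\bar u^n$.

### 6.1. Fixed Parameters

The upper and lower estimates have the same power of $h$ and the same exponential rate. This determines the iteration count, including its leading constant.

**Theorem 6.1** (Sharp complexity for fixed parameters). *Fix the parameters of Algorithm 1 and numbers $t_0,\varepsilon>0$. Let $(\mathcal G,\nu)$ be $(\mathcal G_{BV},\frac14)$ or $(\mathcal G_\infty,\frac12)$. For small $h$ and $t_0\le t_n\le\Lambda/\alpha$,*

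$$c\,t_n^{-3/4}h^{-\nu}e^{-\alpha t_n/2}-C\le e_n(\mathcal G)\le Ch^{-\nu}e^{-\alpha t_n/2}+C. \tag{6.1}$$

*Moreover,*

$$2\nu\Lambda-\tfrac32\log\Lambda-C\le\alpha\gamma\tau\,N_\varepsilon(\mathcal G)\le2\nu\Lambda+C. \tag{6.2}$$

*Proof.* We begin with the upper bounds. For $t_0\le t_n\le7$, the upper bound in (6.1) follows from Lemmas 3.2 and 4.1.

Choose $n_0$ with $t_{n_0}\in[1,2]$. The same two lemmas and Theorem 4.3 give

$$e_n(\mathcal G)\le Ch^{-\nu}e^{-\rho j/2}+C/t_l\qquad(n\ge n_0+j+2l,\quad t_l\ge1).$$

Here $\rho j=\alpha t_j(1-O(h))$, which is $\alpha t_j-o(1)$ when $t_j=O(\Lambda)$. For $t_n>7$, take $t_l\in[1,2]$ and $j=n-n_0-2l$ to obtain the upper bound in (6.1). For (6.2), take $t_l$ to be a large constant so that the last term is at most $\varepsilon/2$. Then take the least $j$ with $\alpha t_j\ge2\nu\Lambda+C'$, where $C'$ is large.

For the lower bounds, apply Lemma 5.3 with

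$$q=1,\qquad b=\min\{1/6,c_0\sqrt\sigma\},\qquad m=\lfloor c'(ht_n)^{-1/2}\rfloor.$$

We have $\mu\le Ct_n$. For small $c'$ the last term in (5.6) is at most $c_1/2$, and the other two tend to zero uniformly in the stated time interval. Since $hm^2\le C$, (5.7) for $\mathcal G_{BV}$ and (5.8) for $\mathcal G_\infty$ provide a datum with

$$\mathrm{TV}(u^n)\ge c\,t_n^{-3/4}h^{-\nu}e^{-\alpha t_n/2}-C.$$

By (2.1), this proves the lower bound in (6.1).

Finally, take the largest $n$ with $\alpha t_n\le2\nu\Lambda-\frac32\log\Lambda-C'$. If $C'$ is large, the last display exceeds any prescribed constant. This proves the lower bound in (6.2). ∎

**Remark 6.1.** For $\mathcal G_\infty$ and $t_n\in[1,2]$, (6.1) and Lemma 3.2 give $\sup_g\|r^n\|^2\ge ch\ge c/n$. Thus the nonergodic estimate of [20] is attained up to a constant, at $n\asymp1/h$, on every sufficiently fine mesh of the family.

**Remark 6.2.** The initial guess matters. If $z^0=0$, then (3.7) still holds by (2.1), and $\|r^0\|\le6a$. Lemma 3.2 and Theorem 4.3 with $n_0=j=0$ then bound the energy error by $Ct_n^{-1/2}$ for fixed parameters and $t_n\ge1$. So starting from zero takes $O(h^{-1})$ iterations. In the worst case this is asymptotically faster than starting from the datum.

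The data used so far depend on $h$. A lacunary sum removes this dependence.

**Theorem 6.2** (One datum for all mesh sizes). *Fix the parameters of Algorithm 1. There is a continuous $g\in\mathcal G_{BV}$, independent of $h$, such that for every $t_0>0$ and small $h$,*

$$\mathrm{TV}(u^n)\ge c\,\Lambda^{-3}h^{-1/4}e^{-\alpha t_n/2}\qquad\text{whenever }t_0\le t_n\le\Lambda/(7\alpha).$$

*In particular, the energy tends to infinity uniformly on this interval as $h\to0$.*

*Proof.* Choose $i_0\ge1$ with $\pi2^{i_0}\ge\alpha\sqrt\sigma$, and put

$$g=b\sum_{i\ge i_0}i^{-2}g_{1,2^i},\qquad b=\min\{1/12,c_0\sqrt\sigma/2\}.$$

The series converges uniformly and in $W^{1,1}(\Omega)$, and $g\in\mathcal G_{BV}$.

Let $g'$ be the partial sum over $2^i\le h^{-2/3}$. By (5.5), $\|g-g'\|\le Ch^{1/3}$. Lemma 5.2 applies to $g'$, and the right side of (5.3) is at most

$$C\Lambda h^2(h^{-2/3})^{5/2}=C\Lambda h^{1/3}.$$

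By (3.8), the iterate $u^n$ for $g$ is therefore within $C\Lambda h^{1/3}$ of the sum of modes that (5.3) associates with $g'$.

Let $m=2^i$ be the largest power of two not exceeding $c'(ht_n)^{-1/2}$, with $c'$ as in the preceding proof. Let $\chi$ be the test function of Lemma 5.3 for this $m$ and $q=1$. The other blocks have different frequencies in $x_1$, so their modes are orthogonal to $\chi$. Since $i\le C\Lambda$ and $\|\chi\|\le Ch^{-1/4}$, (5.10) gives

$$(u^n,\chi)\ge c\Lambda^{-2}e^{-\alpha t_n/2}-C\Lambda h^{1/12}.$$

The first term dominates because $e^{-\alpha t_n/2}\ge h^{1/14}$. The claim follows from (5.9) and $\sqrt{m/\mu}\ge ch^{-1/4}\Lambda^{-3/4}$. ∎

### 6.2. Arbitrary Admissible Parameters

We now allow $\tau,\sigma,\theta,\gamma$ to depend on the mesh in any admissible way. Tuning reduces the logarithmic factor to its square root, and no further.

**Theorem 6.3** (Optimal tuning). *Let $0<\varepsilon\le\varepsilon_0$, and let $\mathcal G$ be either class. For all sufficiently small $h$, depending also on $\varepsilon$, Algorithm 1 satisfies*

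$$c\,\frac{\sqrt{\log(1/h)}}h\le\inf_{\text{admissible }\tau,\sigma,\theta,\gamma}N_\varepsilon(\mathcal G)\le C_\varepsilon\frac{\sqrt{\log(1/h)}}h.$$

*The upper bound holds for $\sigma=\Lambda$, $\kappa=1/2$, $\gamma=1$ and any $\theta\in[-1,1]$.*

*Proof.* For the stated parameters, $\tau\asymp h\sqrt\Lambda$ and $D^2=1+\Lambda$. Lemma 3.2 and Theorem 4.3 with $n_0=0$ and $\|r^0\|\le12D$ give

$$e_n(\mathcal G)\le C\Lambda\big(\tau^{-1}e^{-\alpha t_j/4}+1/t_l\big)\qquad(n\ge j+2l,\quad t_l\ge1).$$

This is at most $\varepsilon$ for suitable $t_j,t_l\le C_\varepsilon\Lambda$. Hence $N_\varepsilon(\mathcal G)\le C_\varepsilon\Lambda/\tau$, which is the upper bound.

For the lower bound it suffices to consider $\mathcal G_{BV}$. If $\sigma_*\ge\sqrt\Lambda$, use (5.11). Otherwise $\Lambda^{-1}\le\sigma\le\Lambda$ and $\gamma\tau\le Ch\sqrt\Lambda\le1$. Choose $n$ with $0\le t_n-\Lambda/(6\alpha)\le1$, and put

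$$q=1,\qquad b=c_0\Lambda^{-1/2},\qquad m=\lfloor h^{-1/3}\rfloor.$$

Then $\mu\le C\Lambda^{3/2}$, and each term in (5.6) is $O(h^{1/3}\Lambda^{3/2})$. Since $e^{-\alpha t_n/2}\ge ch^{1/12}$ and $h\omega\le Ch^{2/3}$, (5.7) gives

$$\mathrm{TV}(u^n)\ge c\Lambda^{-5/4}h^{-1/12}\longrightarrow\infty.$$

By (2.1), $N_\varepsilon(\mathcal G_{BV})>n\ge t_n/\tau\ge c\sqrt\Lambda/h$. ∎

The last lower bound relates speed to stability. For given parameters, let

$$S=\max\Big\{1,\ \sup_{g\in\mathcal G_{BV}}\ \sup_{n\ge0}\mathrm{TV}(u^n)\Big\}.$$

Both the initial guess and the minimizer have total variation bounded independently of $h$, so any growth of $S$ is produced by the iteration.

**Theorem 6.4** (Speed versus BV stability). *For small $h$, all admissible parameters and $0<\varepsilon\le\varepsilon_0$, Algorithm 1 satisfies*

$$S^4\,N_\varepsilon(\mathcal G_{BV})\ge ch^{-2}.$$

*Proof.* Let $c_2\in(0,1)$ be a small constant. If $\sigma_*h\ge c_2$, the claim follows from (5.11) and $S\ge1$.

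Suppose $\sigma_*h<c_2$, and put $q=\lceil\sigma_*\rceil$. The increments of $q\ell_n$ are at most $Cqh\le1$, so there is $n$ with $\lambda=q\ell_n\in[1,2]$. Then $\mu\le3$ and $t_n=\sqrt\sigma\lambda/q\le2$. Since $q\sqrt\sigma\ge1$, we may take $b=c_0$ in Lemma 5.3.

Let $m=\lfloor c_3(qh)^{-1/2}\rfloor$, where $4\pi^2c_3^2=c_1$. The left side of (5.6) is at most $4/m+c_1/2$, and $h\omega\le\pi c_3\sqrt{qh}$. If $c_2$ is small enough, (5.6) holds and the last factor in (5.7) is at least $e^{-\alpha}/2$. Hence

$$S\ge c\sqrt m\ge c(\sigma_*h)^{-1/4}.$$

By (5.11), $N_\varepsilon(\mathcal G_{BV})\ge c\sigma_*/h$. Combining the two bounds proves the claim. ∎

### 6.3. The Chambolle–Pock Scheme

In our variables, the scheme of [2, 6], which is Algorithm 1 of [20] with $\theta=1$, is

$$(1+a)v^{n+1}=v^n+af-K^*y^n,\qquad y^{n+1}=P\big(y^n+K(2v^{n+1}-v^n)\big). \tag{6.3}$$

A change of variables transfers our results to it.

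**Corollary 6.5.** *Consider (6.3) under condition (3.1), with $(v^0,y^0)=(f,0)$. Define $N_\varepsilon$ and $S$ using $v^n$. Then (6.2) with $\gamma=1$, Theorem 6.3 with the infimum taken over $\tau$ and $\sigma$, and Theorem 6.4 remain valid.*

*Proof.* Run Algorithm 1 with $\theta=0$ and $\gamma=1$. We claim that its dual iterates are those of (6.3), and that

$$u^n=(1+a)v^{n+1}-av^n,\qquad\bar u^n=2v^{n+1}-v^n. \tag{6.4}$$

The first identity holds at $n=0$ because $v^1=f$. Suppose that it holds at step $n$ and that the dual iterates agree there. Then (3.2) gives the second identity, so the dual iterates agree at step $n+1$. The first identity at $n+1$ follows from

$$u^{n+1}=\bar u^n+K^*(y^n-y^{n+1}),\qquad K^*(y^n-y^{n+1})=v^n-(2+a)v^{n+1}+(1+a)v^{n+2}.$$

This proves the claim.

By (6.4), a lower bound for $\mathrm{TV}(\bar u^n)$ or $\|\bar u^n\|$ passes to one of $v^n,v^{n+1}$ with the loss of a factor $3$. All the lower bounds in question came from such estimates. In particular, (5.11) persists because $\frac\alpha2(b_0/12)^2>\varepsilon_0$.

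For the upper bounds, (6.4) and convexity give

$$E(v^{n+1})\le\tfrac12E(v^n)+\tfrac12E(\bar u^n),$$

and $v^0=\bar u^0$. For the parameters used in those bounds, Lemma 3.2 and (3.7) show that all predictor errors are at most $Ch^{-2}$. So (6.3) attains and keeps accuracy $\varepsilon$ at most $C_\varepsilon\Lambda$ steps after the predictors attain and keep accuracy $\varepsilon/2$. This delay is absorbed by the constants. ∎

## 7. Conclusions

For the prediction-correction scheme of [20] and the scheme of [2, 6], started from the datum on quasi-uniform meshes of the square, we have found the sharp mesh dependence of the last-iterate complexity in energy. At a small fixed tolerance it is $h^{-1}\log(1/h)$ for fixed parameters and $h^{-1}\sqrt{\log(1/h)}$ after optimal admissible tuning. Every admissible tuning that needs $o(h^{-2})$ iterations loses uniform BV stability.

The logarithmic loss can be avoided by averaging or by starting from zero. The lower bounds do not cover variable step sizes, other metrics, or parameters outside (3.1). We have not proved an upper bound on $S$ that matches Theorem 6.4, since Theorem 6.1 does not control the initial interval $t_n<t_0$.
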